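# Relative-Error Least Squares Reconstruction of Correlated Signals and the Sampling Rate It Requires

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the architecture of Ahmed and Shamshad for acquiring $M$ bandlimited signals of Nyquist rate $W$ that lie near an unknown $R$-dimensional subspace. It samples $\Delta$ random mixtures at rate $W$, and every randomly modulated and integrated signal at rate $\Omega$. The known sampling theorem requires $\Omega\gtrsim\mu_0^2R\log^2W$, where $\mu_0^2$ is the coherence, and amplifies the best rank-$R$ squared error by a factor of order $1+M/\Delta+W/\Omega$. With the same hardware and a new least squares decoder, whose output may have rank above $R$, we reduce this factor to $1+\varepsilon$. For failure probability $\delta+14e^{-n}$ with $n\ge R$, it suffices that $\Delta\gtrsim n/\varepsilon$ and $\Omega\gtrsim\varepsilon^{-1}\mu_0^2RL/\log(2+\min\{L,W/\Omega\})$, where $L=\log(\Omega/\delta)$. No decoder improves the order of $\Omega$ when $W/\Omega$ is even, $M$ and $L$ are large, $\delta\le1/\Omega$, $1/L\le\varepsilon\le1/6$ and $4\le\mu_0^2\le\Omega/R$. For ensembles of rank exactly $R$, we show that $\Delta=R$ and $\Omega\gtrsim\mu_0^2R(1+\log(R/\delta)/\log(W/\Omega))$ give exact recovery with probability $1-\delta$.**

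## I. Introduction

This paper asks how fast the converters of a compressive sampler for correlated signals must run, and how accurately the signals can then be recovered. The ensemble consists of $M$ signals, bandlimited to $W/2$, that are close to linear combinations of $R\ll M$ unknown signals.

The sampler of [1], [2] has two branches. In one, an analog vector-matrix multiplier (AVMM) forms $\Delta$ Gaussian mixtures, each sampled at rate $W$. In the other, every signal is multiplied by a common random binary waveform, integrated, and sampled at rate $\Omega$. The net rate is $\Delta W+M\Omega$.

Let $H$ be the matrix representing the ensemble, and $H_R$ its best rank-$R$ approximation. Theorem 1 of [1] states that a least squares estimate satisfies

$$\|\hat H-H\|_F^2\le c\Big(1+\frac M\Delta+\frac W\Omega\Big)\|H-H_R\|_F^2\tag{1}$$

with probability $1-O(W^{-\beta})$, if $\Delta\ge cR$ and $\Omega\ge c\beta\mu_0^2R\log^2W$. This guarantee weakens in proportion to the compression achieved.

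We replace the factor in (1) by $1+\varepsilon$, and lower the modulator rate at the same time. For fixed $\varepsilon$ and $W/\Omega\ge\log W$, the factor $\log^2W$ becomes $\log W/\log\log W$. For ensembles of rank exactly $R$, the logarithms disappear whenever $\Omega\le W^{1-a}$ for a fixed $a>0$. Both gains use the fact that an integrator adds many random signs, so its output is rarely close to zero. We also prove lower bounds for arbitrary decoders, which match these rates in the ranges given in Section VI.

Sections II–V describe the model, the decoder and the coherence. Section VI states the results, Sections VII and VIII prove them, and Section IX discusses earlier work.

## II. Signal Model

As in [1], the signals $x_1(t),\dots,x_M(t)$ are real, periodic on $[0,1)$ and bandlimited to $W/2$. We represent them by the $M\times W$ matrix

$$H[i,k]=\int_{(k-1)/W}^{k/W}x_i(t)\,dt.$$

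The Nyquist samples are obtained from $H$ by a known, well-conditioned linear map [1, Sec. III], so the task is to recover $H$. The matrix $H$ is arbitrary, but fixed before the sampler is drawn. We write

$$E=H-H_R,\qquad\tau=\|E\|_F^2.$$

Throughout, $c$ is a sufficiently large absolute constant that may change between occurrences. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the $i$th largest singular value by $s_i(\cdot)$, and the pseudoinverse by $\dagger$. Logarithms are natural.

## III. System in Discrete Form

Let the compression ratio $b=W/\Omega\ge2$ be an integer. Split $\{1,\dots,W\}$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_\Omega$ of length $b$. The modulator uses independent uniform signs $\xi_1,\dots,\xi_W$. Set $\Phi_1[j,k]=\xi_k$ for $k\in\mathcal B_j$, and zero otherwise. The AVMM applies an independent $\Delta\times M$ standard Gaussian matrix $\Phi_2$. The samples are

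$$Y_1=H\Phi_1^*,\qquad Y_2=\Phi_2H.\tag{2}$$

## IV. Recovery Algorithm: Least Squares

If $H$ has rank $R$, we take an orthonormal basis $U$ of the range of $Y_1$ and return

$$\hat H=U(\Phi_2U)^\dagger Y_2.\tag{3}$$

For a general $H$, we first discard directions that cost more to estimate than they contribute. Put $N=\lfloor\Delta/2\rfloor$ and $d=\lfloor\alpha N\rfloor$, where $\alpha>0$ is a small absolute constant. Let $(\Phi',Y')$ and $(\Phi'',Y'')$ be two disjoint groups of $N$ rows of $(\Phi_2,Y_2)$.

1. Let $U$ contain the leading $\min\{d,\operatorname{rank}Y_1\}$ left singular vectors of $Y_1$.
2. Compute the least squares fit $\hat B=(\Phi'U)^\dagger Y'$ and its residual $\hat F=(Y'-\Phi'U\hat B)/\sqrt N$. Put $\hat\Gamma=\hat F^*\hat F+d^{-1}\|\hat F\|_F^2I$.
3. Let $U_1$ be $U$ times an orthonormal basis of the span of the eigenvectors of $\hat B\hat\Gamma^{-1}\hat B^*$ with eigenvalue at least $1$. If $\hat F=0$, let $U_1=U$.
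4. Return

$$\hat H=U_1(\Phi''U_1)^\dagger Y''.\tag{4}$$

This decoder does not need to know $R$, $\tau$ or the coherence.

## V. Incoherence

Let $V\in\mathbb R^{W\times R}$ contain the leading right singular vectors of $H$, and let $v_k^*$ be its rows. We use the coherence of [1] and the corresponding oversampling factor:

$$\mu_0^2=\frac WR\max_k\|v_k\|^2,\qquad m=\frac{\Omega}{\mu_0^2R}.$$

With $e_k$ denoting the $k$th column of $E$, we have

$$\sum_kv_kv_k^*=I,\qquad\sum_ke_kv_k^*=0,\qquad\|v_k\|^2\le\frac1{mb}.\tag{5}$$

We make no assumption on how the energy of $E$ is distributed in time.

## VI. Sampling Theorems

**Theorem 1.** *Fix $0<\varepsilon\le1$, $0<\delta\le1/2$ and an integer $n\ge R$. Put*

$$L=\log\frac\Omega\delta,\qquad\Lambda=\frac{L}{\log(2+\min\{L,b\})}.$$

*If*

$$\Delta\ge\frac{cn}{\varepsilon},\qquad\Omega\ge\frac{c\,\mu_0^2R\,\Lambda}{\varepsilon},\tag{6}$$

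*then, with probability at least $1-\delta-14e^{-n}$, the estimate (4) obeys*

$$\|\hat H-H\|_F^2\le(1+\varepsilon)\|H-H_R\|_F^2.\tag{7}$$

For $\delta=W^{-\beta}$ with $\beta\ge1$, we always have $\Lambda\le c\beta\log W$. If also $b\ge\log W$ and $W\ge3$, then $\Lambda\le c\beta\log W/\log\log W$.

The term $e^{-n}$ corresponds to the term $e^{-\Delta}$ in the proof sketch of [1]. Taking $n=R+\lceil\beta\log W\rceil$ makes the total failure probability $O(W^{-\beta})$. If an estimate of rank $R$ is required, truncating $\hat H$ gives squared error at most $(1+2\sqrt{1+\varepsilon})^2\tau$ by the triangle inequality.

**Theorem 2.** *If $H$ has rank $R$ and $\Delta\ge R$, the estimate (3) equals $H$ except with probability at most*

$$R\,\min\Big\{e^{1-m/4},\ \sqrt b\,\Big(\frac{4+\log b}{\sqrt b}\Big)^m\Big\}.$$

*In particular, the failure probability is at most $\delta$ when*

$$\Omega\ge c\,\mu_0^2R\Big(1+\frac{\log(R/\delta)}{\log b}\Big).$$

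Thus $\Delta=R$ and $c\beta\mu_0^2R/a\le\Omega\le W^{1-a}$ give exact recovery with probability $1-W^{-\beta}$, for $\beta\ge1$ and $0<a<1$.

**Theorem 3.** *Let $b$ be even, and let $m_0$ be a positive integer with $m_0R\le\Omega$. Let $\hat H$ be any estimator based on $(Y_1,Y_2,\Phi_1,\Phi_2)$.*

*(a) If $M>\Delta$ and $M\ge R$, there is a rank-$R$ matrix $H$ of coherence $\Omega/(m_0R)$ for which*

$$\mathbb P(\hat H\ne H)\ge\tfrac12\min\{1,R(2b)^{-m_0/2}\}.$$

*(b) If $1\le h<m_0$ is an integer and $M\ge R+cm_0^2\Delta$, there is a matrix $H$ of coherence at most $2\Omega/(m_0R)$ for which*

$$\mathbb P\Big(\|\hat H-H\|_F^2>\Big(1+\frac h{3(m_0-h)}\Big)\tau\Big)\ge\min\{m_0,b\}^{-ch}.$$

Under the hypotheses of Theorems 2 and 3(a), the oversampling needed for exact recovery is

$$m=(2+o(1))\frac{\log(R/\delta)}{\log b}+O(1)\qquad(b\to\infty).$$

Part (b) shows that the order of $\Omega$ in (6) is necessary in the following range:

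- $b$ is even and $M\ge R+cm^2\Delta$;
- $\delta\le1/\Omega$ and $L\ge c$;
- $1/L\le\varepsilon\le1/6$ and $4\le\mu_0^2\le\Omega/R$.

Indeed, suppose a decoder achieves (7) with probability $1-\delta$ for every matrix of coherence at most $\mu_0^2$. Taking $m_0=\lceil2m\rceil$ and $h=\lceil3\varepsilon m_0\rceil$ gives $ch\log\min\{m_0,b\}\ge L/2$. If $m_0\le L^2$, this implies $h\ge\Lambda/c$. Otherwise $\varepsilon m_0\ge L$. In both cases $\varepsilon m\ge\Lambda/c$.

We do not claim that the condition on $\Delta$ in (6) is optimal.

## VII. Proof of Theorem 1

The main step shows that $Y_1$ contains a good column space. We start from a system that observes every Nyquist interval with a large noise variance, and exchange its blocks one at a time for the true integrator outputs.

### A. Exchanging one block

**Lemma 1.** *There is an absolute $c_1>0$ with the following property. Let $u_k$ be finitely many vectors, $y=\sum_k\xi_ku_k$ and $s=\sum_k\min\{\|u_k\|^2,1\}$. If $K\ge48$ and $\mathbb P(\mathcal A)\ge1-2/K$, then*

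$$\mathbb E\exp(-\|y\|^2\mathbf 1_{\mathcal A})\le(1+\min\{s,K\})^{-c_1}.$$

*Proof.* Discard zero vectors and put $r_k=s/\min\{\|u_k\|^2,1\}$, so that $\sum1/r_k=1$. For a standard Gaussian vector $z$, Hölder's inequality gives

$$\mathbb Ee^{-\|y\|^2}=\mathbb E\prod_k\cos(\sqrt2\langle z,u_k\rangle)\le\prod_k\big(\mathbb E|\cos(\sqrt2\langle z,u_k\rangle)|^{r_k}\big)^{1/r_k}.$$

The density of a $\mathcal N(0,\sigma^2)$ variable reduced modulo $\pi$ is at most $1/(\sqrt{2\pi}\sigma)+1/\pi$. Also $\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$. Each expectation on the right is therefore at most

$$r_k^{-1/2}\Big(\frac1{\sqrt2\|u_k\|}+\sqrt{\frac2\pi}\Big)\le\frac2{\sqrt s}.$$

With $s'=\min\{s,K\}$, the expectation in the lemma is thus at most $2/\sqrt s+2/K\le4/\sqrt{s'}$.

Next, $\mathbb E\|y\|^4\le3(\mathbb E\|y\|^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(\|y\|^2\ge s/2)\ge1/12$, so the expectation is also at most $1-(1-e^{-s'/2})/24$. Use the first bound for large $s'$ and the second for bounded $s'$. □

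Fix an absolute constant $K_0\ge48$ with $c_1\log K_0\ge2$.

**Lemma 2.** *Let $K\ge K_0$, $Q\succ0$, $\gamma>0$ and $\nu_k\ge K\gamma$. For vectors $a_k$ and a matrix $T$, put*

$$x=\sum_k\xi_ka_k,\qquad f(X)=\operatorname{tr}(TXT^*),\qquad\rho_k=4\|TQT^*\|\,\frac{a_k^*Qa_k}{\nu_k}.$$

*Suppose that*

$$\sum_ka_k^*Qa_k\le\frac\gamma K,\qquad\max_k\rho_k\le\frac1K,\qquad\sum_k\rho_k\le\frac{c_1}2\log K.\tag{8}$$

*Then $Q_+=(Q^{-1}-\sum_ka_ka_k^*/\nu_k+xx^*/\gamma)^{-1}$ exists and is positive definite, and $\mathbb Ee^{f(Q_+)}\le e^{f(Q)}$.*

*Proof.* Put $D=\sum_ka_ka_k^*/\nu_k$. Since $\operatorname{tr}(QD)\le K^{-2}$, the matrix $Q_-=(Q^{-1}-D)^{-1}$ satisfies $0\prec Q_-\preceq2Q$. Let

$$\ell_k=\|TQ_-a_k\|^2/\nu_k\le\rho_k,\qquad\ell=\sum_k\ell_k.$$

The inequality $Q\succeq Q_--Q_-DQ_-$ gives $f(Q_-)\le f(Q)+\ell$.

By Markov's inequality, $\mathcal A=\{x^*Q_-x\le\gamma\}$ has probability at least $1-2/K$. The Sherman–Morrison formula gives

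$$f(Q_-)-f(Q_+)=\frac{\|TQ_-x\|^2}{\gamma+x^*Q_-x}\ge\Big\|\sum_k\xi_ku_k\Big\|^2\mathbf 1_{\mathcal A},\qquad u_k=\frac{TQ_-a_k}{\sqrt{2\gamma}}.$$

Here $\min\{\|u_k\|^2,1\}\ge K\ell_k/2$. By Lemma 1,

$$\log\mathbb Ee^{f(Q_+)-f(Q)}\le\ell-c_1\log(1+\min\{K\ell/2,K\}).$$

The right side is convex in $\ell$ and vanishes at $0$. It is nonpositive at $\ell=(c_1/2)\log K\ge1$, because $K/2\ge\sqrt K$. It is therefore nonpositive on the whole range allowed by (8). □

### B. The modulator branch

**Proposition 1.** *Let $0<\kappa\le1/32$, $\gamma>0$ and $n\ge R$, and suppose $\kappa m\ge c\Lambda$. With probability at least $1-\delta-e^{-n}$, there is $Z\in\mathbb R^{\Omega\times R}$ such that*

$$V^*\Phi_1^*Z=I,\qquad\|E\Phi_1^*Z\|_F^2+\gamma\|Z\|_F^2\le c(\kappa\tau+\gamma n).$$

*Proof.* **Parameters.** Put

$$h=\kappa m,\qquad g=\min\{b,\Omega\},\qquad K=K_0\min\{b,h\}^{1/3},\qquad p=c_2h\log K,$$

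where $c_2=\min\{c_1/8,1/(4K_0^2)\}$. Since $\Lambda\ge\sqrt L/2$ and $L\ge\log2$, the hypothesis ensures $h\ge\max\{K_0^6,\sqrt L\}$. It follows that $\log K\ge\frac16\log(2+\min\{L,b\})$. As $h\le m\le\Omega$, we obtain

$$K^2\le h,\qquad K^2\le K_0^2g,\qquad p\ge4L.\tag{9}$$

**Weights.** Partition each block into $g$ cells $\omega$ of at most $2b/g$ indices. Put $A_\omega=\sum_{k\in\omega}v_kv_k^*$ and $t_\omega=\sum_{k\in\omega}\|e_k\|^2$. Then $\operatorname{tr}A_\omega\le2/(mg)$.

For a nonnegative array $q=(q_\omega)$, write $\sigma_j=\sum_{\omega\subset\mathcal B_j}q_\omega$ and define

$$\mathcal L(q)=h\sum_j\sum_{\omega\subset\mathcal B_j}(gq_\omega+\sigma_j)A_\omega.$$

Then $\operatorname{tr}\mathcal L(q)\le4\kappa\sum q_\omega$ and $\|\mathcal L(q)\|\le2hg\max q_\omega$. Hence the positive linear map $\mathcal T(X)=\mathcal L\big((4\operatorname{tr}A_\omega X)_\omega\big)$ contracts both the trace and the norm of positive semidefinite matrices by the factor $16\kappa\le1/2$. Define

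$$C=C_1+C_2,\qquad C_1=\sum_{i\ge0}\mathcal T^i\big(\mathcal L(2t)\big),\qquad C_2=\sum_{i\ge0}\mathcal T^i(K\gamma I).$$

From now on, fix $q_\omega=4\operatorname{tr}(A_\omega C)+2t_\omega$. Summing the geometric series gives

$$\operatorname{tr}C_1\le16\kappa\tau,\qquad K\gamma I\preceq C_2\preceq2K\gamma I,\qquad\sum_j\sigma_j\le4\tau+8K\gamma R.\tag{10}$$

For $k\in\omega\subset\mathcal B_j$, set

$$\nu_k=h(gq_\omega+\sigma_j)+K\gamma,\qquad\gamma_j=K\sigma_j+\gamma.$$

By construction $C=\mathcal L(q)+K\gamma I=\sum_k\nu_kv_kv_k^*$. By (9), $\nu_k\ge K\gamma_j$.

**The exchange process.** In $\mathbb R^R\oplus\mathbb R^M$, put $a_k=(v_k,e_k)$ and $x_j=\sum_{k\in\mathcal B_j}\xi_ka_k$. Let $J=[I_R\ \ 0]$. For any positive weights $w_k$,

$$\sum_ka_ka_k^*/w_k\succeq\Big(\sum_kw_kv_kv_k^*\Big)^{-1}\oplus0.\tag{11}$$

Indeed, (5) gives $Jz=\sum_k\langle a_k,z\rangle v_k$ for every $z$, and (11) follows by Cauchy–Schwarz.

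Given a symmetric matrix $\Theta$ and weights $w_k$, consider

$$Q_j=\Big(\Theta+\sum_{i\le j}\frac{x_ix_i^*}{\gamma_i}+\sum_{i>j}\sum_{k\in\mathcal B_i}\frac{a_ka_k^*}{w_k}\Big)^{-1},\qquad0\le j\le\Omega.\tag{12}$$

Each step is an exchange of the type in Lemma 2. We run this process twice, with the same signs, to control

$$P=(0\oplus I)+\sum_jx_jx_j^*/\gamma_j,\qquad S=JP^{-1}J^*.$$

**First run: a bound in every direction.** Take $\Theta=(-\tfrac12C^{-1})\oplus I$ and $w_k=\nu_k$. By (11), $0\prec Q_0\preceq2C\oplus I$. A cell with $q_\omega=0$ has all $a_k=0$ and can be ignored. For every other cell, put

$$f_\omega(Q)=\frac p{q_\omega}\sum_{k\in\omega}a_k^*Qa_k.$$

Then $f_\omega(Q_0)\le p/2$. Stop the process as soon as some $f_\omega(Q_j)$ exceeds $p$.

Suppose it has not stopped by time $j-1$. Then $\sum_{k\in\mathcal B_j}a_k^*Q_{j-1}a_k\le\sigma_j\le\gamma_j/K$. Each $f_\omega$ has the form required in Lemma 2, with $\|TQ_{j-1}T^*\|\le f_\omega(Q_{j-1})\le p$. Thus, by (9),

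$$\max_{k\in\mathcal B_j}\rho_k\le\frac{4p}{hg}\le\frac{\log K}{K^2}\le\frac1K,\qquad\sum_{k\in\mathcal B_j}\rho_k\le\frac{4p}h\le\frac{c_1}2\log K.$$

Lemma 2 shows that $Q_j\succ0$ and that every stopped process $e^{f_\omega(Q_j)}$ is a supermartingale. There are at most $\Omega^2$ cells. By the maximal inequality, the probability of stopping is at most $\Omega^2e^{-p/2}\le\delta$.

If the process does not stop, then $Q_\Omega\succ0$, which means $P\succ\tfrac12C^{-1}\oplus0$. So $P$ is invertible, and

$$S\preceq2C\preceq2C_1+4K\gamma I.\tag{13}$$

**Second run: removing $K$ from the trace.** Take $\Theta=(K\gamma)^{-1}I\oplus I$, and $w_k=K_0\gamma_j$ for $k\in\mathcal B_j$. Now $Q_{j-1}\preceq\Theta^{-1}$ always, so

$$\sum_{k\in\mathcal B_j}a_k^*Q_{j-1}a_k\le\frac{K\gamma}m+\frac{\sigma_j}2\le\frac{\gamma_j}K.$$

For $f(Q)=\operatorname{tr}(JQJ^*)/(4\gamma)$ we have $\|TQ_{j-1}T^*\|\le K/4$, and hence $\sum_{k\in\mathcal B_j}\rho_k\le1/K_0$. Lemma 2, with $K_0$ in place of $K$ and $w_k$ in place of $\nu_k$, applies at every step. Therefore $f(Q_\Omega)\le f(Q_0)+n$ with probability at least $1-e^{-n}$.

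By (9)–(11),

$$\operatorname{tr}(JQ_0J^*)\le\sum_kw_k\|v_k\|^2\le K_0\Big(\gamma R+\frac Km\sum_j\sigma_j\Big)\le K_0(9\gamma R+4\kappa\tau).$$

Suppose both runs succeed. Taking Schur complements gives $JQ_\Omega J^*=(S^{-1}+(K\gamma)^{-1}I)^{-1}$. Consequently,

$$\sum_i\min\{s_i(S),K\gamma\}\le2\operatorname{tr}(JQ_\Omega J^*)\le c(\kappa\tau+\gamma n).$$

By (13) and Weyl's inequality, $\sum_i(s_i(S)-4K\gamma)_+\le2\operatorname{tr}C_1\le32\kappa\tau$. Since $s\le4\min\{s,K\gamma\}+(s-4K\gamma)_+$ for $s\ge0$, we conclude that $\operatorname{tr}S\le c(\kappa\tau+\gamma n)$.

**Construction of $Z$.** Write $P^{-1}J^*=\binom SX$, and let the $j$th row of $Z$ be $z_j^*=x_j^*P^{-1}J^*/\gamma_j$. Then

$$\binom{V^*\Phi_1^*Z}{E\Phi_1^*Z}=\sum_jx_jz_j^*=\big(P-(0\oplus I)\big)P^{-1}J^*=\binom I{-X}.$$

Moreover, $S=JP^{-1}PP^{-1}J^*=X^*X+\sum_j\gamma_jz_jz_j^*$. Take traces and use $\gamma_j\ge\gamma$. □

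### C. The truncated column space

Let $U$ be as in Step 1 of the decoder, and put $F=(I-UU^*)H$. Set $l=\lfloor d/5\rfloor$, so that $l\ge n$ by (6).

Suppose first that $\tau>0$. The columns $y_j$ of $E\Phi_1^*$ are independent, and $\sum_j\mathbb E\|y_j\|^2=\tau$. Hence

$$\zeta=\sum_j\min\{1,l\|y_j\|^2/\tau\}$$

satisfies $\mathbb Ee^\zeta\le e^{(e-1)l}$, and $\zeta<3l$ with probability at least $1-e^{-l}$.

On this event, fewer than $3l$ columns have squared norm above $\tau/l$. The others have total squared norm at most $3\tau$. Since $H_R\Phi_1^*$ has rank at most $R$ and $R+4l\le d$, we get $s_{d+1}^2(Y_1)\le3\tau/l$.

Apply Proposition 1 with $\gamma=\tau/l$. The identity $HV=Y_1Z-E\Phi_1^*Z$ gives

$$\|FV\|_F^2\le2s_{d+1}^2(Y_1)\|Z\|_F^2+2\|E\Phi_1^*Z\|_F^2\le c\Big(\kappa+\frac nd\Big)\tau\tag{14}$$

with probability at least $1-\delta-2e^{-n}$. If $\tau=0$, apply the proposition with $\gamma=1$. The middle expression in (14) then vanishes, so (14) still holds.

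### D. The AVMM branch

We use two standard estimates [3], [4]. Let $G$ be standard Gaussian with $k$ rows, and let $A$ be fixed. Each of the following holds with probability at least $1-2e^{-t^2}$:

$$\sup_{\|x\|\le1}\big|\|GAx\|-\sqrt k\|Ax\|\big|\le c(\|A\|_F+t\|A\|),\tag{15}$$

$$\big|\|GA\|_F-\sqrt k\|A\|_F\big|\le ct\|A\|.\tag{16}$$

**Lemma 3.** *Let $R\le n\le d$. Conditionally on $\Phi_1$, with probability at least $1-12e^{-n}$,*

$$\|\hat H-H\|_F^2\le\tau+20\|FV\|_F^2+10n\tau/d.$$

*Proof.* If $F=0$, then $\hat H=H$ almost surely. Otherwise put

$$B=U^*H,\qquad\lambda=\|F\|_F^2/d,\qquad\Gamma=F^*F+\lambda I,\qquad A=F\Gamma^{-1/2}.$$

Then $\|A\|\le1$ and $\|A\|_F^2\le d$. Let $d_0\le d$ be the number of columns of $U$.

Since $U^*F=0$, the matrices $\Phi'U$ and $\Phi'F$ are independent. Given $\Phi'U$, the error $\hat B-B=(\Phi'U)^\dagger\Phi'F$ is distributed as $OG_1F$. Here $\|O\|=1/s_{\min}(\Phi'U)$, and $G_1$ is standard Gaussian with $d_0$ rows. Likewise, $\hat F^*\hat F$ is distributed as $F^*G_2^*G_2F/N$, where $G_2$ has $N-d_0$ rows.

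Take $t=\sqrt d$. Apply (15) to $\Phi'U$, $G_1A$ and $G_2A$, and apply (16) to $G_2F$. For small $\alpha$, with probability at least $1-8e^{-d}$, each of

$$\|(\hat B-B)\Gamma^{-1/2}\|,\qquad\|\Gamma^{-1/2}(\hat F^*\hat F-F^*F)\Gamma^{-1/2}\|,\qquad\Big|\frac{\|\hat F\|_F^2}{\|F\|_F^2}-1\Big|$$

is at most $c\sqrt\alpha$. In particular,

$$\hat\Gamma\succeq\tfrac\lambda2I,\qquad\tfrac14\Gamma\preceq\hat\Gamma\preceq4\Gamma,\qquad\|(\hat B-B)\hat\Gamma^{-1/2}\|\le\tfrac12.$$

Let $\Pi$ be the spectral projector selected in Step 3, and let $d_1$ be its rank. Every unit vector $u$ in its range satisfies $\|u^*B\hat\Gamma^{-1/2}\|\ge1/2$, and hence $\|u^*B\|^2\ge\lambda/8$. Since $U_1^*H_R$ has rank at most $R$,

$$\|U_1^*E\|_F^2\ge(d_1-R)\lambda/8.$$

For the discarded directions, $\|(I-\Pi)B\hat\Gamma^{-1/2}\|\le3/2$. Thus $B^*(I-\Pi)B\preceq9\Gamma$.

Put $F_1=(I-U_1U_1^*)H$, so that $F_1^*F_1=F^*F+B^*(I-\Pi)B$. The last matrix has rank at most $d$. Taking traces on its range, and on the range of $V$, gives

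$$\|F_1\|_F^2\le19d\lambda,\qquad\|F_1V\|_F^2\le10\|FV\|_F^2+9R\lambda.$$

It follows that

$$\|F_1\|_F^2=\|F_1V\|_F^2+\tau-\|U_1^*E\|_F^2\le\tau+10\|FV\|_F^2+9R\lambda-\frac{(d_1-R)\lambda}8.\tag{17}$$

The matrix $\Phi''$ is independent of $U_1$. Repeat the Gaussian representation above, and use (15) and (16) with $t=\sqrt n$. With probability at least $1-4e^{-n}$,

$$\|\hat H-H\|_F^2-\|F_1\|_F^2=\|(\Phi''U_1)^\dagger\Phi''F_1\|_F^2\le\frac{c(d_1+n)}N\,19d\lambda\le\frac{(d_1+n)\lambda}8,$$

provided $\alpha$ is small enough. When this is added to (17), the terms in $d_1$ cancel:

$$\|\hat H-H\|_F^2\le\tau+10\|FV\|_F^2+10n\lambda.$$

Finally, $d\lambda=\|F\|_F^2\le\tau+\|FV\|_F^2$ and $n\le d$. □

Lemma 3 and (14) give $\|\hat H-H\|_F^2\le(1+c\kappa+cn/d)\tau$ with probability at least $1-\delta-14e^{-n}$. Choose $\kappa$ to be a sufficiently small absolute multiple of $\varepsilon$. Condition (6) then supplies the hypothesis of Proposition 1 and makes the error factor at most $1+\varepsilon$. This proves Theorem 1. □

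## VIII. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

It suffices that the vectors $y_j=\sum_{k\in\mathcal B_j}\xi_kv_k$ span $\mathbb R^R$. In that case $Y_1$ and $H$ have the same range, and $\Phi_2U$ is almost surely injective.

**Comparison with generic vectors.** Fix an integer $r\ge1$, and put $\eta=\min\{1/2,\sqrt{2r/b}\}$. Erase each block independently with probability $\eta$. From each remaining block, draw $r$ indices uniformly with replacement. Let $\mathcal V_j$ be the span of the drawn vectors $v_k$, with $\mathcal V_j=\{0\}$ for an erased block. Let $z_j$ be independent standard Gaussian vectors in these subspaces.

Fix a subspace $\mathcal F$, and suppose that exactly $i\ge1$ indices $k\in\mathcal B_j$ have $v_k\notin\mathcal F$. Some linear functional vanishes on $\mathcal F$ and on none of these $i$ vectors. The Erdős–Littlewood–Offord inequality [5] bounds each atom of a random signed sum of $i$ nonzero numbers by $2^{-i}\binom i{\lfloor i/2\rfloor}$. Hence

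$$\mathbb P(y_j\in\mathcal F)\le\min\{\tfrac12,i^{-1/2}\}\le\eta+(1-\eta)(1-i/b)^r=\mathbb P(z_j\in\mathcal F).$$

For the middle inequality, use $(1-i/b)^r\ge1/2$ when $i\le b/(2r)$, and the definition of $\eta$ otherwise. When $i=0$, both probabilities equal one.

Replace the $y_j$ by the $z_j$ one at a time. Given all the other vectors, a replacement matters only if they span a hyperplane. In that case it can only increase the probability of failing to span. It therefore suffices to treat the $z_j$.

**A spanning criterion.** Rado's theorem [6] says that one can choose one vector from each $\mathcal V_j$ so as to span $\mathbb R^R$ if and only if

$$\dim\sum_{j\notin\mathcal J}\mathcal V_j+|\mathcal J|\ge R\quad\text{for every }\mathcal J\subset\{1,\dots,\Omega\}.$$

When such a choice exists, the Gaussian choice works almost surely.

Let $X_j$ be $mb/r$ times the sum of $v_kv_k^*$ over the draws in block $j$. By (5), $\operatorname{tr}X_j\le1$. Rado's condition holds whenever $\sum_jX_j\succeq I$. Indeed, the projector $\Pi$ onto $(\sum_{j\notin\mathcal J}\mathcal V_j)^\perp$ then satisfies

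$$\operatorname{tr}\Pi\le\sum_{j\in\mathcal J}\operatorname{tr}(\Pi X_j)\le|\mathcal J|.$$

**The probability bound.** Put $D_j=m\sum_{k\in\mathcal B_j}v_kv_k^*$, so that $0\preceq D_j\preceq I$ and $\sum_jD_j=mI$. For $\theta>0$, put $\phi=r(1-e^{-\theta/r})$. We use the inequality

$$\mathbb E\operatorname{tr}e^{\sum_i G_i}\le\operatorname{tr}e^{\sum_i\log\mathbb Ee^{G_i}}$$

for independent random symmetric matrices [7].

Each draw in block $j$ satisfies $\log\mathbb Ee^{-(\theta/r)mb\,v_kv_k^*}\preceq-(\phi/r)D_j$. Let $\chi_j$ indicate that block $j$ is retained. Convexity of the scalar cumulant function on $[0,1]$ gives

$$\log\mathbb Ee^{-\phi\chi_jD_j}\preceq\log\big(\eta+(1-\eta)e^{-\phi}\big)D_j.$$

Apply the trace inequality first to the draws and then to the erasures. Markov's inequality yields

$$\mathbb P\Big(\sum_jX_j\not\succeq I\Big)\le Re^\theta\big(\eta+(1-\eta)e^{-\phi}\big)^m.$$

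For $r=\theta=1$, the bracket is at most $e^{-1/4}$. For $\theta=\frac12\log b$ and $r=\lceil\theta^2\rceil$, we have $\phi\ge\theta-\frac12$, and the bracket is at most $(4+\log b)/\sqrt b$. The stated rate follows from the first bound for bounded $b$ and from the second for large $b$. □

### B. Proof of Theorem 3

Let the columns of $V_0\in\mathbb R^{W\times R}$ be the normalized indicators of $R$ disjoint groups of $m_0$ blocks. Its coherence is $\Omega/(m_0R)$. In each part we bound the failure probability for a random $H$, drawn independently of the sampler. Some fixed $H$ in the stated class then satisfies the same bound.

**(a)** Take $H=AV_0^*$, with $A$ standard Gaussian. The signs in a block sum to zero with probability at least $(2b)^{-1/2}$. The columns of $\Phi_1V_0$ therefore vanish independently, each with probability at least $(2b)^{-m_0/2}$.

If one of them vanishes, the corresponding column of $A$ is observed only through $\Phi_2$. Its conditional law has no atoms because $\Delta<M$, so the decoder fails almost surely. Finally, $1-(1-x)^R\ge\frac12\min\{1,Rx\}$.

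**(b)** Put $\eta=1/(12m_0)$, $\sigma^2=\eta/(hb)$ and $M'=M-R$. Let $w$ be the normalized indicator of $h$ blocks in the first group. Take

$$H=\binom{sV_0^*}{X}.$$

The $M'$ rows of $X$ are independent copies of $(gw+\sigma z)^*$. Here $g$ is a standard Gaussian scalar, and $z$ is an independent standard Gaussian vector on the support of $w$.

As $s\to\infty$, the leading right singular space of $H$ converges to the range of $V_0$. Fix $s$ so large that the coherence bound holds with probability at least $7/8$.

We have $\tau\le\|X(I-V_0V_0^*)\|_F^2$. Each row contributes a nonnegative Gaussian quadratic form with mean at most $1-h/m_0+\eta$ and variance at most twice its squared mean. Since $M'\ge cm_0^2\Delta$, Chebyshev's inequality gives

$$\tau\le(1-h/m_0+3\eta)M'\tag{18}$$

with probability at least $7/8$. Both events are independent of the sampler.

Let $\mathcal A$ be the event that the sign sum in each of the $h$ blocks has magnitude at most $\eta\sqrt{b/h}$. Since $b$ is even, the central binomial probabilities give

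$$\mathbb P(\mathcal A)\ge\big(c^{-1}\max\{\eta/\sqrt h,\ b^{-1/2}\}\big)^h\ge\min\{m_0,b\}^{-ch}.$$

On $\mathcal A$, we have $\|\Phi_1w\|^2\le\eta^2/h$.

Condition on $\Phi_2$ and on any $\Phi_1$ in $\mathcal A$. After an orthogonal change of row coordinates, which preserves the law of $X$, there are $M'-\Delta$ rows observed only through $\Phi_1$. Given the data, these rows are independent and Gaussian.

Let $w_\perp$ be the projection of $w$ onto $\ker\Phi_1$. The component of $z$ along $w_\perp$ is independent of $(g,\Phi_1z)$. The component of each such row along $w_\perp/\|w_\perp\|$ thus has conditional variance at least

$$\|w_\perp\|^2\operatorname{Var}(g\mid\text{data})=\frac{1-\|\Phi_1w\|^2/b}{1+\|\Phi_1w\|^2/(b\sigma^2)}\ge\frac{1-\eta^2}{1+\eta}=1-\eta.$$

Shifting a centered Gaussian vector can only decrease the probability of a centered ball. The squared error of any estimator therefore stochastically dominates $(1-\eta)\chi^2_{M'-\Delta}$. By Chebyshev's inequality and $\Delta\le\eta M'$, it is at least $(1-3\eta)M'$ with probability at least $7/8$.

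Given $\mathcal A$, this event, (18) and the coherence bound hold together with probability at least $5/8$. In that case

$$\frac{\|\hat H-H\|_F^2}{\tau}\ge\frac{m_0-1/4}{m_0-h+1/4}>1+\frac h{3(m_0-h)}.$$

The factor $5/8$ is absorbed into the constant $c$ in the exponent. □

## IX. Related Work and Our Contribution

Compressive sampling of correlated ensembles with nuclear-norm decoding was developed by Ahmed and Romberg [8], using the random demodulator of [9]. The two-branch architecture, the coherence parameter and the bound (1) come from [1], [2], which are the closest earlier work.

Recovery from a row sketch and a column sketch is well understood for dense random matrices [10]–[12]. Epperly and Webber [13] give sharp bounds for the generalized Nyström method. They show that this method needs a total sketch size of order $R/\varepsilon^2$ for expected error factor $1+\varepsilon$. Our estimator differs from it by the selection in Step 3, which is what permits $\Delta$ of order $n/\varepsilon$.

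For structured sketches, Camaño, Epperly, Meyer and Tropp [14] derive constant-factor error with constant probability from a lower singular value bound. Their second sketch is at least as large as the first. Townsend and Wang [15] show that this injectivity property alone does not imply relative error. Block diagonal sketches with several rows per block are studied in [16]. Sketches with randomly placed nonzeros are injective at dimension $O(R)$ [17], but $\Phi_1$ has a fixed support and only one row per block.

Matrix Chernoff bounds [7] give injectivity of $\Phi_1$ on the range of $V$ at a rate of order $\mu_0^2R\log(R/\delta)$. For fixed $\varepsilon$ and $\delta\le1/\Omega$, Theorem 1 gives relative error at a rate smaller by a factor of order $\log(2+\min\{L,b\})$. It also allows $\Delta$ to be independent of $\Omega$ and of the coherence. Theorem 2 lowers the rate further for exact recovery, and Theorem 3 gives the limits of both improvements.

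Several ingredients are borrowed. Tracking inverses under rank-one updates follows the barrier method of Batson, Spielman and Srivastava [18] and its random version in [19]. Replacing one summand at a time is Lindeberg's device. Lemma 1 uses Esseen's Fourier approach to concentration functions, and Step 3 is related to rank selection in reduced-rank regression [20]. The new elements are the block exchange with self-consistent weights, the comparison with randomly erased generic vectors, and the lower bounds for this sampler.

We leave open the optimal rate for (7) at constant failure probability. We also do not know whether an error factor of order $W/\Omega$ is attainable at the rate of Theorem 2.
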